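# WHEN A CONSISTENT MONOTONE INCLUSION DESTROYS CONVERGENCE FOR A QUASIMONOTONE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

Yu, Chen and Zhu alternate resolvent steps for a monotone inclusion with extragradient-type steps for a quasimonotone variational inequality. We ask whether a consistent inclusion can spoil a scheme that converges without it, and we show that it can. For unconstrained problems in $\mathbb R^d$, we characterize the Lipschitz monotone operators for which every weighted multiple gives convergence with every consistent inclusion. We also realize every weakly compact, weakly connected subset of a separable Hilbert space as a weak cluster set, after adding two dimensions. In finite dimensions the set must lie on a sphere. The counterexamples use arbitrary constant parameters and a suitable starting point.

Keywords: monotone inclusions, quasimonotone variational inequalities, extragradient-type method, cluster set.

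MSC2020: 47H05, 47J25, 47J40, 65K10.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given an inverse strongly monotone operator $U$ and a maximal monotone operator $G$, consider the inclusion
$$\text{find } x\in\mathcal D \text{ such that } 0\in U(x)+G(x). \tag{1}$$
We denote its solution set by $S$. Given a quasimonotone operator $F$, consider also the variational inequality
$$\text{find } x\in\mathcal D \text{ such that } \langle F(x),y-x\rangle\ge0,\ \forall y\in\mathcal D, \tag{2}$$
and its dual
$$\text{find } x\in\mathcal D \text{ such that } \langle F(y),y-x\rangle\ge0,\ \forall y\in\mathcal D. \tag{3}$$
Their solution sets are $\mathrm{VI}(F,\mathcal D)$ and $\mathrm{DVI}(F,\mathcal D)$. We call (1) *consistent* if $\Delta:=S\cap\mathrm{DVI}(F,\mathcal D)\neq\emptyset$.

Convergence proofs for quasimonotone problems have to deal with the *exceptional set*
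$$E(F):=\{x\in\mathcal D:F(x)=0\}\setminus\mathrm{DVI}(F,\mathcal D).$$
Liu and Yang [9] proved weak convergence of a Tseng-type method for (2) when $E(F)$ is finite. Wang, Liu and Yang [13] replaced finiteness by a uniform separation of its points in the weak topology. Yu, Chen and Zhu [14] kept the finiteness assumption and solved (1) and (2) together.

A consistent inclusion looks harmless. Its resolvent step never increases the distance to a point of $S$, and it removes candidates for the limit. This suggests a question that I have not found in the literature: *can the inclusion destroy convergence, and for which operators?*

We answer it for the standard examples $F=\phi N$, where $N$ is monotone and Lipschitz and $\phi\ge0$ is a weight.

* For $\mathcal D=\mathbb R^d$, convergence holds for all weights and all consistent inclusions exactly when $N$ has neither of two planar degeneracies (Theorem 3.1). For a matrix $B$, this means that $B$ is paramonotone or $\dim\ker(B+B^{T})\le1$. Without the inclusion, it suffices that $B$ have no nonzero purely imaginary eigenvalue.
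* A smooth convex minimization problem can produce an arbitrary weak continuum as cluster set, in an instance where every run without the inclusion converges (Theorem 3.2). We add two dimensions, and in finite dimensions the continuum must lie on a sphere. The continuum is also the whole exceptional set. Hence the condition "$E(F)$ contains no weak continuum", which is sufficient, is the limit of how far conditions on the shape of $E(F)$ can be relaxed.
* In finite dimensions, one cubic operator realizes all these continua, with only $G$ varying (Theorem 3.3).

Convex interpolation was used to build nonconvergent sequences by Bolte and Pauwels [3], and recently by Tao [12]. The idea of turning a curve into a gradient trajectory by running along it at rapidly decreasing speed appears in Durand-Cartagena and Lemenant [6]. Attouch, Cabot and Czarnecki [1] study monotone evolutions with a prescribed vanishing coefficient. Here the coefficient is produced by the iterates, and every step is Fejér monotone with respect to a common solution. Our sufficiency proof adapts the argument of Dafermos and Slemrod [5] that contraction semigroups are isometric on limit sets.

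## 2. Preliminaries

An operator $F$ is *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. We write $\mathrm{Res}^G_\alpha=(I+\alpha G)^{-1}$ and refer to [2] for standard facts on monotone operators. A *weak continuum* is a weakly compact, weakly connected set with more than one point. The letter $C$ denotes positive constants.

If $\{e_i\}$ is an orthonormal basis of a separable space, the norm $|x|_w=(\sum_i4^{-i}\langle x,e_i\rangle^2)^{1/2}\le\|x\|$ induces the weak topology on bounded sets.

Let $N:\mathcal H\to\mathcal H$ be monotone and Lipschitz. A *weight* is a continuous function $\phi\ge0$ with nowhere dense zero set such that $F=\phi N$ is Lipschitz. Then $F$ is quasimonotone. By density and Minty's lemma,
$$\mathrm{DVI}(F,\mathcal H)=N^{-1}(0),\qquad E(F)=\phi^{-1}(0)\setminus N^{-1}(0).$$
A set is *neutral* if $\langle N(x)-N(y),x-y\rangle=0$ for all its points $x,y$. The operator $N$ is *paramonotone* if this equality always implies $N(x)=N(y)$.

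**Lemma 2.1.** *On the convex hull of a neutral set, $N$ is affine, and this hull is neutral.*

*Proof.* Let $\bar x=\sum\mu_ix_i$ be a convex combination of points of the set, and put $\bar v=\sum\mu_iN(x_i)$. For every $z$,
$$0\le\sum\mu_i\langle N(z)-N(x_i),z-x_i\rangle=\langle N(z)-\bar v,z-\bar x\rangle+\tfrac12\sum\mu_i\mu_j\langle N(x_i)-N(x_j),x_i-x_j\rangle.$$
The last sum vanishes. Letting $z\to\bar x$ along all rays gives $N(\bar x)=\bar v$. Neutrality of the hull follows by expanding. □

From now on $I=(R,R']$, where $0<R<R'$.

**Lemma 2.2.** *Let $M,\mu:I\to(0,\infty)$, with $M$ nonincreasing and $\mu$ nondecreasing. There is $\psi\in C^2(\mathbb R)$, zero on $(-\infty,R]$ and positive on $(R,\infty)$, such that $\psi'\ge M\psi$ on $I$. Moreover, $\psi,|\psi'|,|\psi''|$ are at most $\mu$ on $I$ and at most $\mu(R')$ on $\mathbb R$.*

*Proof.* Take $v_j\downarrow R$ in $I$. Put $\psi_j(u)=\exp(-M(v_j)(R'-R)^2/(u-v_j))$ for $u>v_j$, and $\psi_j(u)=0$ otherwise. Then $\psi_j'\ge M\psi_j$ on $I$. Set $\psi=\sum_{j\ge1}c_j\psi_j$, where $0<c_j\|\psi_j\|_{C^2}\le2^{-j}\mu(v_j)$. □

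**Lemma 2.3.** *Let $K\neq\emptyset$ be a weakly compact, weakly connected subset of a separable Hilbert space $\mathcal H_0$, and let $R_0>0$. Suppose that $\|x\|=R_0$ on $K$ if $\dim\mathcal H_0<\infty$, and that $\sup_K\|x\|<R_0$ otherwise. Then there is a smooth curve $\Gamma:[0,\infty)\to\mathcal H_0$ with $\|\Gamma\|=R_0$ and bounded $\Gamma',\Gamma''$, whose weak cluster set at infinity is $K$.*

*Proof.* By connectedness there is a sequence $k_j\in K$, with every tail weakly dense in $K$, such that $|k_{j+1}-k_j|_w\to0$. All interpolations below use one smooth step function that is constant near $0$ and $1$.

In finite dimensions we may assume $\|k_{j+1}-k_j\|<R_0$. On $[j,j+1]$, join $k_j$ to $k_{j+1}$ by a segment and project it radially onto the sphere.

In infinite dimensions, let $P_j$ project onto the first $j$ coordinates. On $[j,j+1]$, let $y$ run along the segment from $P_jk_j$ to $P_{j+1}k_{j+1}$, and let $e$ run along the quarter circle from $e_{j+2}$ to $e_{j+3}$. Take $\Gamma=y+(R_0^2-\|y\|^2)^{1/2}e$. □

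**Lemma 2.4** ([4, 10, 11]). *Let $X$ be a compact metric space.*

*(a) If the distances between consecutive terms of a sequence in $X$ tend to zero, its cluster set is connected.*

*(b) If $X$ is connected and is not a point, every nonempty open subset contains a compact connected set with more than one point.*

*(c) A nonexpansive map of $X$ onto itself is an isometry.*

## 3. Main results

We use the following assumptions.

(a1): $G$ is maximal monotone and its domain lies in $\mathcal D$.

(a2): $U:\mathcal D\to\mathcal H$ is $\lambda$-inverse strongly monotone.

(a3): $F$ is continuous and quasimonotone on $\mathcal H$, and Lipschitz on $\mathcal D$.

(a4): If $x_n\rightharpoonup x$ and $\liminf\|F(x_n)\|=0$, then $F(x)=0$.

These are the assumptions of [14], with continuity outside $\mathcal D$ made explicit because the proof there uses it. In finite dimensions (a4) is automatic.

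Let $\vartheta,\varrho,\kappa\in(0,1)$. Let $\gamma_n,\tau_n,\alpha_n$ stay in compact subsets of $(0,2)$, $(0,1)$ and $(0,2\lambda)$, respectively. By *constant parameters* we mean $\gamma_n=\gamma\in(0,2)$, $\tau_n=\tau\in(0,1)$ and $\alpha_n=\alpha\in(0,1)$. In that case we put $c=\kappa\gamma\vartheta/2$.

**Algorithm 3.1** ([14]). *Choose $t_0\in\mathcal D$. Given $t_n$, compute*
$$s_n=(1-\tau_n)t_n+\tau_n\mathrm{Res}^G_{\alpha_n}(I-\alpha_nU)t_n,\qquad r_n=proj_{\mathcal D}(s_n-\vartheta\varrho_nF(s_n)),$$
*where $\varrho_n$ is the largest of $1,\varrho,\varrho^2,\dots$ for which*
$$\vartheta\varrho_n\|F(r_n)-F(s_n)\|\le(1-\kappa)\|r_n-s_n\|. \tag{4}$$
*If $r_n=s_n$, put $t_{n+1}=s_n$. Otherwise put*
$$p_n=s_n-r_n+\vartheta\varrho_nF(r_n),\qquad t_{n+1}=proj_{\mathcal D}\Big(s_n-\kappa\gamma_n\frac{\|r_n-s_n\|^2}{\|p_n\|^2}p_n\Big).$$

We call $\{t_n\}$ a *run* and denote its weak cluster set by $\Omega$. A run is *without inclusion* if $U=0$ and $G$ is the normal cone operator of $\mathcal D$, so that $s_n=t_n$.

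The next facts are established in [14, (17)–(42)]. That part of the proof does not use the finiteness of $E(F)$.

**Proposition 3.1** ([14]). *Assume (a1)–(a3) and $\Delta\ne\emptyset$.*

*(i) $\|s_n-y\|\le\|t_n-y\|$ for all $y\in S$.*

*(ii) $\|t_{n+1}-y\|\le\|s_n-y\|$ whenever $y\in\mathcal D$, $\langle F(s_n),s_n-y\rangle\ge0$ and $\langle F(r_n),r_n-y\rangle\ge0$. In particular, $\|t_n-q\|$ is nonincreasing for $q\in\Delta$.*

*(iii) $t_n-s_n$, $s_n-r_n$ and $t_{n+1}-t_n$ tend to zero, and $\Omega\subset S$.*

*(iv) Under (a4), $\Omega\subset\Delta\cup E(F)$.*

We first record two sufficient conditions for general $F$. The first is Ostrowski's argument. The second shows which geometry a counterexample must have.

**Proposition 3.2.** *Assume (a1)–(a3) and $\Delta\ne\emptyset$.*

*(a) If (a4) holds and $E(F)\cap S$ contains no weak continuum, then every run converges weakly to a point of $S\cap\mathrm{VI}(F,\mathcal D)$.*

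*(b) Let $P$ be a strong cluster point of a run and let $q\in\Delta$. If $\langle F(y),P-q\rangle\ne0$ for some $y\in[q,P]$, then $t_n\to P$.*

*Proof.* (a) The run lies in a separable subspace, so $\Omega$ is weakly compact and weakly connected by Lemma 2.4(a). By Opial's argument it has at most one point in $\Delta$. If $\Omega$ were not a point, Lemma 2.4(b) would give a weak continuum in $\Omega\setminus\Delta\subset E(F)\cap S$.

(b) By continuity we may take $y=(1-\theta)q+\theta P$ with $0<\theta<1$. Then $y\in S$, and $\langle F(y),P-y\rangle>0$ because $q$ solves (3). Quasimonotonicity gives $\langle F(x),x-y\rangle\ge0$ for all $x$ near $P$. By Proposition 3.1, $\|t_{n+1}-y\|\le\|t_n-y\|$ whenever $n$ is large and $t_n$ lies in a fixed small ball about $P$. Now
$$\|t_n-y\|^2-\|P-y\|^2=\theta\|t_n-P\|^2+(1-\theta)\big(\|t_n-q\|^2-\|P-q\|^2\big).$$
Both terms on the right are nonnegative, and they tend to zero along a subsequence. So the run is eventually trapped in the ball and converges to $P$. □

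In finite dimensions, (b) gives convergence for every strictly quasimonotone $F$ in the sense of [7], with no condition on $E(F)$.

The next proposition turns a curve into a run.

**Proposition 3.3.** *Let $\mathcal D=\mathcal H$, and let $N$ be monotone and Lipschitz with $N(0)=0$. Let $Y:I\to\mathcal H$ be $C^2$, with $\|Y(u)\|=u$ and $\inf\|N(Y(u))\|>0$. Let $\delta>0$ be $C^1$ on $I$. Suppose that $a:=\delta Y'-N(Y)$ is bounded and that, for a positive continuous function $m$,*
$$\langle a(u),Y(u)\rangle\ge m(u),\qquad\langle a(u),Y(u)-Y(v)\rangle\ge m(u)(u-v)\quad(v<u). \tag{5}$$
*Fix any constant parameters. Then there are a weight $\phi$, a convex function $g$ with $1/\alpha$-Lipschitz gradient and $\nabla g(0)=0$, and a run for $F=\phi N$, $U=\nabla g$, $G=0$ with the following properties. The set $\Omega$ is the weak cluster set of $Y(u)$ as $u\downarrow R$, and $\|t_n\|\to R$. The zeros of $\phi$ are exactly the strong cluster points of the run.*

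*Proof.* Decreasing $m$, we may assume that it is nondecreasing and that $m(u)\le\min\{1,u-R\}$. Put $u^-=(u+R)/2$. Since $\|Y'\|\ge1$, the function $\delta$ is bounded. Let $\psi$ be given by Lemma 2.2, with $M$ and $\mu\le1$ to be fixed below. Put $\Psi(x)=\psi(\|x\|)$. The gradient of $\Psi$ is $(1+1/R)$-Lipschitz.

*Step 1: one iteration along the curve.* Consider the operator $\Psi N$ at the point $Y=Y(u)$. Write $\psi=\psi(u)$ and $v_0=N(Y)$. The first trial point is $r=Y-\vartheta\psi v_0$, and $\Psi(r)N(r)=\psi v_1$, where
$$v_1=(1+\xi)N(r),\qquad\xi=-\vartheta\int_0^1\langle\nabla\Psi(Y-\theta\vartheta\psi v_0),v_0\rangle\,d\theta.$$
Hence $\|v_1-v_0\|\le C\mu(u)$. For small $\mu$, (4) holds at the first trial, and the algorithm sends $Y$ to
$$T(u)=Y-c\psi\tilde N,\qquad\tilde N=\frac{2\|v_0\|^2}{\|v_0+v_1\|^2}(v_0+v_1).$$
Define
$$u^+=u-c\psi\delta,\qquad b(u)=\delta\int_0^1Y'(u-\theta c\psi\delta)\,d\theta-\tilde N,\qquad J(u)=T(u)-\frac c\tau\psi\, b(u).$$
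Then
$$(1-\tau)T(u)+\tau J(u)=Y(u^+). \tag{6}$$

There is a nonincreasing function $\Lambda\ge1$, independent of $\psi$, such that $\mu\le1/\Lambda$ implies the following:

* the first trial is accepted, $R<\|r\|<R'+1$, and $u^+\ge u^-$;
* $\|b-a\|\le\Lambda\mu$, $\|\tilde N\|\le C$, and $\|b\|\le A:=1+\sup\|a\|$;
* each $y\in\{Y,\tilde N,b\}$ satisfies $\|y(u)-y(v)\|\le\Lambda(u)(u-v)$ for all $v<u$.

Indeed, the formulas above give bounds and Lipschitz constants on compact subintervals of $I$ that do not depend on $\psi$. For the last item, use the Lipschitz constant if $v\ge u^-$ and boundedness if $v<u^-$.

Take $\mu=\varepsilon m/\Lambda^2$. Since $J-Y=-c\psi(\tilde N+b/\tau)$, we have $\|J-Y\|+\|J'-Y'\|\le C\varepsilon m$ almost everywhere. Also $\|b-a\|\le\varepsilon m/\Lambda$. For small $\varepsilon$, (5) and the monotonicity of $m$ give $\|J'\|\le2\Lambda$ a.e. and
$$\langle b(u),J(u)\rangle\ge\frac{m(u)}2,\qquad\langle b(u),J(u)-J(v)\rangle\ge\frac{m(u)}2(u-v)\quad(v<u). \tag{7}$$
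In particular, $\langle b,J'\rangle\ge m/2$ a.e.

*Step 2: convex interpolation.* Put
$$\sigma(u)=\min\Big\{\frac{u-R}2,\frac{m(u^-)}{8\Lambda(u^-)^2}\Big\},\qquad M=\frac{4A\Lambda}{m\sigma},\qquad V(u)=\int_R^u\psi\langle b,J'\rangle.$$
The function $\sigma$ is nondecreasing, and $M$ is nonincreasing with $M\ge1/\sigma$. Using $\psi\le\psi'/M$, we get
$$0\le V(u)\le\tfrac12\psi(u)m(u)\sigma(u)\le\psi(u)\langle b(u),J(u)\rangle. \tag{8}$$
We claim that
$$V(v)\ge V(u)+\psi(u)\langle b(u),J(v)-J(u)\rangle,\quad\forall u,v\in I. \tag{9}$$

For almost every $w>u$ we have $\psi(w)-\psi(u)\ge\psi(u)M(w)(w-u)$. Therefore
$$\langle\psi(w)b(w)-\psi(u)b(u),J'(w)\rangle\ge\psi(u)(w-u)\big(\tfrac12M(w)m(w)-2\Lambda(w)^2\big)\ge0.$$
Integration gives (9) for $v>u$.

For almost every $w\in[u-\sigma(u),u]$,
$$\langle b(u),J'(w)\rangle\ge\tfrac12m(u^-)-2\Lambda(u^-)^2\sigma(u)\ge\tfrac14m(u^-).$$
Therefore
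$$\langle\psi(u)b(u)-\psi(w)b(w),J'(w)\rangle\ge\psi(w)(u-w)\big(\tfrac14M(u)m(u^-)-2\Lambda(u^-)^2\big)\ge0.$$
This gives (9) for $u-\sigma(u)\le v\le u$. For $v<u-\sigma(u)$, (7) and (8) show that the right side of (9) is nonpositive. The claim is proved.

Define the Lipschitz convex function
$$f(x)=\frac c{\tau\alpha}\max\Big\{0,\ \sup_{u\in I}\big[V(u)+\psi(u)\langle b(u),x-J(u)\rangle\big]\Big\}.$$
By (8), $f(0)=0=\min f$. By (9), $\frac c{\tau\alpha}\psi(u)b(u)\in\partial f(J(u))$, which says that $\mathrm{Res}^{\partial f}_\alpha T(u)=J(u)$. Let $g$ be the Moreau envelope of $f$ with parameter $\alpha$. Then $\nabla g$ is $\alpha$-inverse strongly monotone, $\nabla g(0)=0$, and $I-\alpha\nabla g=\mathrm{Res}^{\partial f}_\alpha$.

*Step 3: the run.* Start at $t_0=T(R')$. By (6), $s_n=Y(u_n)$, where $u_0=(R')^+$ and $u_{n+1}=u_n^+$. Since $\psi\delta$ is positive and continuous on $I$, we have $u_n\downarrow R$. For $v\in[u_{n+1},u_n]$,
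$$\|Y(v)-s_n\|\le c\Lambda(u_n)\psi(u_n)\delta(u_n)\le Cm(u_n)\to0.$$
As $t_{n+1}-s_n\to0$, this identifies $\Omega$.

The run evaluates the operator only on $Z=\{s_n,r_n:n\ge0\}$, and $R<\|x\|<R'+1$ on $Z$. So it is unchanged if $\Psi$ is replaced by
$$\phi(x)=\big(\Psi(x)+\min\{1,\mathrm{dist}(x,Z)\}\big)\min\{1,(R'+1)/\|x\|\}. \tag{10}$$
The operator $\phi N$ is a product of two bounded Lipschitz maps. The zeros of $\phi$ are the points of $\overline Z$ of norm at most $R$, that is, the strong cluster points of the run. They lie on a sphere, so $\phi$ is a weight. □

We now lift a curve slightly off a flat set to which $N$ is orthogonal. The two steps of the algorithm then nearly cancel, and their mismatch carries the iterate along the curve.

**Proposition 3.4.** *Let $N$ be monotone and $\nu$-Lipschitz with $N(0)=0$. Let $L$ be a closed subspace, and let $\mathcal C\subset L$ be convex with $0\in\mathcal C$ and $N(\mathcal C)\subset L^\perp$. Fix a unit vector $e\in L^\perp$ and put $\beta(y)=-\langle N(y),e\rangle$ on $\mathcal C$. Let $x:I\to\mathcal C$ be $C^2$ with $\|x(u)\|=u$. Suppose that $\beta(x(u))\ge\beta_0>0$, and that $\mathcal C$ contains the ball of $L$ with center $x(u)$ and fixed radius $\varepsilon_0>0$. Then the conclusion of Proposition 3.3 holds with $x$ in place of $Y$.*

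*Proof.* The set $\mathcal C$ is neutral. By Lemma 2.1, $\beta$ extends to a bounded linear functional on $L$. Choose a nonincreasing $\Lambda\ge1$ with $\|x(u)-x(v)\|\le\Lambda(u)(u-v)$ for $v<u$. Let $w$ be the function of Lemma 2.2 for $M=\Lambda$ and $\mu=\varepsilon/\Lambda$. Put
$$h=w\,\beta(x),\qquad Y=x+he,\qquad\delta=kw^2,\qquad a=\delta Y'-N(Y).$$
We shall choose $k\ge1$ large and then $\varepsilon$ small. The constants $C$ do not depend on them. Note that $|h'|\le C\varepsilon$ and $\|Y'\|\le C\Lambda$.

Fix $u$. For $y\in\mathcal C$, monotonicity gives $\langle N(Y),Y-y\rangle\ge\langle N(y),Y-y\rangle=-h\beta(y)$. So the affine function
$$\ell(y)=h\beta(y)+\langle N(Y),Y-y\rangle$$
is nonnegative on $\mathcal C$. Also $\ell(x)=h\langle N(Y)-N(x),e\rangle\le\nu h^2$. Hence $\ell$ is $(\nu h^2/\varepsilon_0)$-Lipschitz on $L$, and $\langle N(Y),Y\rangle=\ell(0)\le Cw^2$. Since $\langle Y',Y\rangle=u+hh'\ge R/2$, a large $k$ gives $\langle a,Y\rangle\ge w^2$.

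Let bars denote values at $v<u$. From $w'\ge\Lambda w$ we get
$$w-\bar w\ge\tfrac12w\min\{1,\Lambda(u)(u-v)\}. \tag{11}$$
Since $x$ is bounded, it follows that $w\|x-\bar x\|\le C(w-\bar w)$, and then $|h-\bar h|\le C(w-\bar w)$. The definition of $\ell$ yields
$$-\langle N(Y),Y-\bar Y\rangle=\beta(x)\beta(\bar x)(w-\bar w)-\big(\ell(\bar x)-\ell(x)\big)-\ell(x)\frac{h-\bar h}h\ge(\beta_0^2-C\varepsilon)(w-\bar w).$$
Moreover, $\delta\|Y'\|\,\|Y-\bar Y\|\le Ck\varepsilon(w-\bar w)$. For small $\varepsilon$ we obtain
$$\langle a,Y-\bar Y\rangle\ge\tfrac12\beta_0^2(w-\bar w).$$
Together with (11), this proves (5). In addition, $a$ is bounded and $\|N(Y)\|\ge\beta_0/2$.

Finally, the derivative of $\|Y(u)\|$ lies between two positive constants. Take $\|Y\|$ as the new parameter and multiply $\delta$ by this derivative. This leaves $a$ unchanged and preserves (5) up to a constant factor. Proposition 3.3 applies, and $Y-x\to0$ as $u\downarrow R$. □

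**Theorem 3.1.** *Let $\mathcal D=\mathcal H=\mathbb R^d$, and let $N$ be monotone and Lipschitz. The following are equivalent.*

*(i) For every weight $\phi$ and every consistent inclusion satisfying (a1) and (a2), all runs for $F=\phi N$ converge.*

*(ii) No zero $q$ of $N$ has either of the following properties.*

* *(T) There is a nondegenerate triangle with vertex $q$ on which $N$ is orthogonal to the plane of the triangle and is not identically zero.*
* *(D) There is a neutral two-dimensional disc centered at $q$ on which $N$ is not identically zero.*

*If (ii) fails, then for any constant parameters there is a nonconvergent run with $G=0$ and with $U$ the gradient of a convex function minimized at $q$.*

*Proof.* We first show that (ii) implies (i). Suppose that a run does not converge, and translate so that $0\in\Delta$. Then $\Omega\subset S$ is a compact connected subset of a sphere centered at $0$, with more than one point. The operator $N$ has no zero on $\Omega$, since such a zero would belong to $\Delta$ and would be the limit of the run.

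Because $\mathcal D=\mathcal H$, we have $p_n=\vartheta\varrho_n(F(s_n)+F(r_n))$. Thus
$$t_{n+1}=s_n-\eta_nv_n, \tag{12}$$
where $\eta_n\ge0$ and $v_n$ is a convex combination of $N(s_n)$ and $N(r_n)$. By Proposition 3.1(iii), $v_n-N(t_n)\to0$ and $\eta_n\to0$. For $y\in S$, Proposition 3.1(i) gives
$$\|t_{n+1}-y\|\le\|t_n-y\|+C\eta_n,$$
$$\|t_{n+1}-y\|^2\le\|t_n-y\|^2+2\eta_n\big(\langle N(t_n),y-t_n\rangle+o(1)\big). \tag{13}$$
Taking $y=proj_S(t_j)$ in the first inequality, we obtain
$$\|t_n-t_j\|\le2\,\mathrm{dist}(t_j,S)+C\sum_{j\le i<n}\eta_i\qquad(n>j). \tag{14}$$
Since $\mathrm{dist}(t_j,S)\to0$ and the run is not Cauchy, $\sum\eta_n=\infty$.

Form the step function equal to $t_n$ on the $n$th of consecutive time intervals of lengths $\eta_n$. Given $P\in\Omega$, shift it to times at which it tends to $P$. By (14) and the Arzelà–Ascoli argument, a subsequence of these shifts converges locally uniformly to a Lipschitz curve $X:\mathbb R\to\Omega$ with $X(0)=P$. Summing (13), passing to the limit and differentiating, we find that almost everywhere
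$$\langle X'+N(X),X-y\rangle\le0,\quad\forall y\in S. \tag{15}$$

Call any Lipschitz curve $X:\mathbb R\to\Omega$ satisfying (15) an *orbit*. Two orbits satisfy
$$\tfrac12\big(\|X-\bar X\|^2\big)'\le-\langle N(X)-N(\bar X),X-\bar X\rangle\le0. \tag{16}$$
So, for $\theta\ge0$, the map $X(0)\mapsto X(\theta)$ is well defined and nonexpansive on $\Omega$. It is onto because orbits are defined for all times. By Lemma 2.4(c) it is an isometry, and (16) then shows that $\Omega$ is neutral. Taking $y=0$ in (15) and using that $\|X\|$ is constant, we also get $\langle N(X),X\rangle=0$. Hence $\Omega\cup\{0\}$ is neutral.

Let $\mathcal C$ be its convex hull and $L$ its span, so that $\dim L\ge2$. By Lemma 2.1, $proj_LN$ agrees on $\mathcal C$ with a skew linear map $W$ of $L$. Choose $x$ in the relative interior of $\mathcal C$ with $N(x)\ne0$. If $\dim L\ge3$ or $W=0$, there is a small nonzero $v\in L$ orthogonal to $x$ and $Wx$. The triangle with vertices $0,x,x+v$ then gives (T).

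It remains to consider $\dim L=2$ and $W\ne0$. If $\Omega$ is a full circle, then $\mathcal C$ gives (D). Otherwise $\Omega$ is an arc. At interior points of the arc, $X'+WX$ is tangent to the circle. Testing (15) with points $y\in\Omega$ on both sides gives $X'=-WX$ there. Also $X'=0$ almost everywhere on the set where $X$ is an endpoint. So all orbits through interior points reach the same endpoint in finite time and stay there. This contradicts the isometry property, and (i) is proved.

Now suppose that (ii) fails, with $q=0$, and fix constant parameters.

*Case (T).* Let $\mathcal C$ be the triangle and $L$ its plane. Choose a relative interior point $x_0$ with $N(x_0)\ne0$. Put $R=\|x_0\|$ and $e=-N(x_0)/\|N(x_0)\|$. For $u\in(R,R+\varepsilon]$, let $x(u)$ be the vector $ux_0/R$ rotated in $L$ through the angle $\varepsilon\sin(1/(u-R))$. For small $\varepsilon$, Proposition 3.4 gives a run whose cluster set is an arc.

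*Case (D).* Let the disc have radius $3R$ and lie in the plane $L$. On it, $proj_LN$ is a skew linear map $W$. If $W=0$, we are in case (T). Otherwise $W$ is invertible. Take
$$g=\frac1{2\alpha}\mathrm{dist}(\cdot,L)^2,\qquad\phi(x)=\varepsilon\min\big\{1,\big|\|x\|^2-R^2\big|\big\}\min\{1,3R/\|x\|\}.$$
Then $F$ is $C\varepsilon$-Lipschitz, so $\varrho_n=1$ for small $\varepsilon$. Put $h_n=\|s_n\|^2-R^2$ and $z_n=proj_{L^\perp}s_n$. Start at $t_0\in L$ with $0<h_0\le\min\{1,R^2\}$. The sequence $h_n$ is nonincreasing.

We prove by induction that $h_n>0$ and $\|z_n\|\le k\varepsilon h_n$, for suitable $k$ and $\varepsilon$. Assume this at step $n$. Then $F(s_n)\neq0$, and in (12)
$$C^{-1}\varepsilon h_n\le\eta_n\le C\varepsilon h_n,\qquad\|v_n-N(s_n)\|\le C\varepsilon h_n.$$
Since $\langle N(x),x\rangle=0$ on the disc, $\langle N(s_n),s_n\rangle\le C\|z_n\|$. Also $s_{n+1}=t_{n+1}-\tau\,proj_{L^\perp}t_{n+1}$. Consequently,
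$$h_{n+1}\ge h_n-C_k\varepsilon^2h_n^2,\qquad\|z_{n+1}\|\le(1-\tau)(k+C)\varepsilon h_n,$$
where only $C_k$ depends on $k$. Choose $k$ with $(1-\tau)(k+C)<k$, and then $\varepsilon$ small. The induction closes and $h_{n+1}\ge h_n(1-h_n/2)$. This forces $\sum h_n=\infty$, so $\sum\eta_n=\infty$.

If $t_n\to P$, then $P\in L$ and $R\le\|P\|\le2R$. Hence $proj_L(s_n-s_{n+1})=\eta_n(WP+o(1))$ with $WP\ne0$. This is incompatible with $\sum\eta_n=\infty$. □

Paramonotone operators clearly satisfy (ii). For matrices, the effect of the inclusion can be read off directly.

**Corollary 3.1.** *Let $N=B$ be a $d\times d$ matrix with $B+B^T$ positive semidefinite, and put $Z=\ker(B+B^T)$.*

*(a) Property (i) of Theorem 3.1 holds if and only if $\dim Z\le1$ or $Z=\ker B$.*

*(b) If $B$ has no nonzero purely imaginary eigenvalue, then for every weight all runs without inclusion converge.*

*Proof.* (a) We have $\ker B\subset Z$, and the neutral sets containing $q$ are the subsets of $q+Z$. So (T) or (D) requires $\dim Z\ge2$ and $Z\ne\ker B$. Conversely, in that case some disc in $Z$ centered at $0$ gives (D).

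(b) Here $S=\mathbb R^d$, so (15) reads $X'=-BX$. A nonconvergent run would give a nonconstant solution bounded on $\mathbb R$. This requires a nonzero purely imaginary eigenvalue. □

For example, let $B=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix}$, where $Q$ is positive definite and $A\ne0$ has at least two rows. This is the primal-dual operator of a strongly convex quadratic program. It satisfies the hypothesis of (b) and fails the condition in (a). Thus every weighted version converges on its own, but some weighted version fails once a consistent convex minimization problem is added.

We turn to the possible cluster sets. On $\mathcal H=\mathcal H_0\times\mathbb R^2$, define
$$B(x,y,z)=(0,z,-y),\qquad\hat K=K\times\{(1,0)\}\quad(K\subset\mathcal H_0).$$

**Theorem 3.2.** *Let $K\ne\emptyset$ be a weakly compact, weakly connected subset of a separable Hilbert space $\mathcal H_0$. If $\dim\mathcal H_0<\infty$, suppose that $K$ lies on a sphere centered at $0$. Let $\mathcal D=\mathcal H$ and fix any constant parameters. There are a weight $\phi$ and a convex function $g$, with $1/\alpha$-Lipschitz gradient and $\nabla g(0)=0$, such that $F=\phi B$ has these properties.*

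*(a) Assumptions (a3) and (a4) hold, $0\in\mathrm{DVI}(F,\mathcal H)$, and $E(F)=\hat K$.*

*(b) Every run without inclusion converges in norm to a solution of (2).*

*(c) Some run with $U=\nabla g$ and $G=0$ has $\Omega=\hat K$.*

*If $\dim\mathcal H_0=\infty$, then (b) and (c) also hold for a second, strictly positive weight. For that weight $F$ is Lipschitz and pseudomonotone, and no point of $\hat K$ solves (2).*

*Proof.* Take $R_0$ and $\Gamma$ from Lemma 2.3, and put $R=(1+R_0^2)^{1/2}$. Apply Proposition 3.4 with $\mathcal C=L=\{z=0\}$, $e=(0,0,1)$ and
$$x(u)=\Big(\frac{\sqrt{u^2-1}}{R_0}\,\Gamma\Big(\frac1{u-R}\Big),1,0\Big).$$
Here $\beta(x(u))=1$. We obtain (c), and in finite dimensions also (a).

In infinite dimensions, $\|t_n\|\to R>\sup_{\hat K}\|\cdot\|$. So the run has no strong cluster point, and the weight (10) is strictly positive. This is the second weight.

To obtain the first weight, measure the distance in (10) by $|\cdot|_w$. The run does not change. The new distance vanishes exactly on $Z\cup\hat K$, so $\phi^{-1}(0)=\hat K$. To check (a4), let $x_n\rightharpoonup x$ and $F(x_n)\to0$, and suppose $Bx\ne0$. Since $Bx_n\to Bx$, we get $\phi(x_n)\to0$. Hence $x\in Z\cup\hat K$ and $\|x\|\le\limsup\|x_n\|\le R$. Thus $x\in\hat K$ and $F(x)=0$.

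Finally, a run without inclusion stays in a plane $\{x\}\times\mathbb R^2$. For either weight, the restricted problem has a dual solution and at most one exceptional point. Proposition 3.2(a) gives (b). □

The sphere condition in finite dimensions is necessary, because $\|t_n-q\|$ converges for $q\in\Delta$. Taking $K$ to be a point in the last assertion shows that, without (a4), the inclusion can make a run converge weakly to a point that does not solve (2).

So far the weight has been adapted to $K$. If $G$ is not required to be a subdifferential, one polynomial operator is enough.

**Theorem 3.3.** *Let $\mathcal H=\mathbb R^d\times\mathbb R^2$, $\mathcal D=\{(x,y,z):y^2+z^2\le4\}$ and*
$$F(x,y,z)=(0,z^3,-yz^2).$$
*Then (a3) and (a4) hold, $0\in\mathrm{DVI}(F,\mathcal D)$, and every run without inclusion converges. For every nonempty compact connected subset $K$ of the unit sphere of $\mathbb R^d$, and any constant parameters, there is $G$ satisfying (a1) and $0\in G(0)$ such that some run with $U=0$ has $\Omega=\hat K$.*

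*Proof.* The assumptions hold because $F=z^2B$. A run without inclusion stays in a plane $\{x\}\times\mathbb R^2$, and $\Omega$ lies on a circle centered at the dual solution $(x,0,0)$. If $\Omega$ meets $\Delta$, the run converges. Otherwise the connected set $\Omega$ lies in $\{z=0\}$, so it is a point.

Take $\Gamma$ from Lemma 2.3 with $R_0=1$. We shall choose $k$ large, then $\varepsilon$ small, and then restrict $z$ to a small interval $(0,z_*]$. Put
$$x(z)=\sqrt{1+z}\;\Gamma(\varepsilon\log(1/z)),\qquad Y(z)=(x(z),1,z),\qquad z^+=z-kz^4.$$
Then $\|x'\|\le C\varepsilon/z$ and $\|x''\|\le C\varepsilon/z^2$.

At $Y(z)$ the projections are inactive and the first trial is accepted. The algorithm sends $Y(z)$ to $T(z)=Y(z)+(0,-A_1(z),A_2(z))$, where $A_1=cz^3+O(z^4)$ and $A_2=cz^2+O(z^3)$ are rational functions independent of $k$ and $\varepsilon$. Set
$$b=T(z)-Y(z^+)=\big(x(z)-x(z^+),\,-A_1,\,A_2+kz^4\big),\qquad J=T-b/\tau.$$
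Since $\|x(z)\|^2=1+z$,
$$\langle b,J\rangle=\langle b,Y(z^+)\rangle-(1/\tau-1)\|b\|^2\ge(k/2-C)z^4-C_kz^5.$$
This is positive for large $k$ and small $z$.

Let the subscripts $1,2,3$ denote the three components. Differentiation gives
$$\|b_1'\|\le C\varepsilon kz^2,\qquad b_2'=O(z^2),\qquad b_3'=2cz+O(z^2),$$
$$\|J_1'\|\le C/z,\qquad J_2'=O(z^2),\qquad J_3'=1+O(z).$$
Since $J_1$ is bounded, $\|J_1(z)-J_1(\bar z)\|\le C(z-\bar z)/z$ for all $\bar z<z$. Consequently,
$$\langle b(z)-b(\bar z),J(z)-J(\bar z)\rangle\ge\big(c/2-C\varepsilon k-Cz^3\big)z(z-\bar z)^2\ge0$$
for small $\varepsilon$ and $z_*$.

Thus the pairs $(J(z),b(z)/(\tau\alpha))$, together with $(0,0)$, form a monotone graph. Extend it to a maximal monotone operator and add the normal cone operator of $\mathcal D$. The sum $G$ is maximal monotone because $0\in\operatorname{int}\mathcal D$, and $\mathrm{Res}^G_\alpha T(z)=J(z)$.

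The run from $T(z_*)$ satisfies $s_n=Y(z_n)$ with $z_{n+1}=z_n^+$. Here $z_n\downarrow0$ and $z_{n+1}/z_n\to1$. Since $\Gamma'$ is bounded, $\Omega=\hat K$. □

## 4. Concluding remarks

A consistent inclusion can turn a convergent instance of Algorithm 3.1 into one whose cluster set is an arbitrary weak continuum, subject in finite dimensions to lying on a sphere. In Theorem 3.2 this continuum is the whole exceptional set, which shows that Proposition 3.2(a) is sharp. For weighted monotone operators on $\mathbb R^d$, Theorem 3.1 identifies exactly the monotone operators for which convergence can fail.

The counterexamples concern constant parameters and selected starting points; we do not claim that they attract open sets of runs. For quasimonotone operators that are not weighted monotone operators, we have proved only the sufficient conditions of Proposition 3.2.
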